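# Matrix Sensing without Forming the Matrix: Fixed-Rank Restricted Isometries in $O(n^{1.55})$ Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization stores a low-rank matrix as two thin factors, and it provably solves matrix sensing under the restricted isometry property (RIP). Yet the standard RIP operators on $n\times n$ matrices take at least about $n^2$ operations to apply, even to a factored rank-one matrix. Rank-one measurements are cheap on factors, but $\Omega(n^2)$ of them are needed for RIP. We show that this quadratic cost can be avoided. For fixed rank and fixed RIP constant, there are $O(n^{1.55})$ rank-one measurements of which $O(n)$ linear combinations satisfy RIP. A variant with $n\,\mathrm{polylog}(n)$ outputs can be applied to a factored matrix in $O(n^{1.55})$ arithmetic operations. With this operator, alternating minimization stably recovers every matrix of bounded rank and bounded condition number to relative accuracy $\epsilon$ in $O(n^{1.55}\log^2(1/\epsilon))$ operations. The fast operator uses only Walsh–Hadamard transforms, sampling and random signs. We do not know the optimal exponent.

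## 1 Introduction

Alternating minimization is attractive for large problems because it works with the factors of $X=UV^\top$ and never needs $X$ itself. The paper [Anon], whose full version is [JNS13], proves that it converges linearly when the measurements satisfy a suitable RIP condition. We ask whether these two features are compatible: *can an operator that satisfies RIP be applied to $UV^\top$ in substantially less time than it takes to write $UV^\top$ down?*

In **low-rank matrix sensing** we observe $b=\mathcal A(M)\in\mathbb R^d$, where $\mathcal A$ is linear, $M\in\mathbb R^{m\times n}$ has rank $k$, and $m\le n$. We measure the complexity of $\mathcal A$ in two ways. It *factors through $R$ rank-one measurements* if

$$\mathcal A(X)=\sum_{z=1}^{R}(p_z^\top Xq_z)\,w_z,\qquad p_z\in\mathbb R^m,\ q_z\in\mathbb R^n,\ w_z\in\mathbb R^d. \tag{1}$$

The least such $R$ is the tensor rank of $\mathcal A$. It has *factored cost* $\tau$ if, given vectors $u,v,w$, each of

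$$\mathcal A(uv^\top),\qquad \mathcal A^*(w)\,v,\qquad \mathcal A^*(w)^\top u$$

can be computed in $\tau$ real arithmetic operations. Alternating minimization needs no other access to $\mathcal A$.

**RIP versus cheap measurements:** Earlier designs fall into two groups.

1. *Operators with RIP.* These include dense random operators [RFP10, CP11], Pauli measurements [Liu11], and fast Johnson–Lindenstrauss maps applied to all entries [KW11]. Their standard implementations have factored cost $\Omega(mn)$.

2. *Operators adapted to factors.* Gaussian rank-one measurements permit recovery by convex programming [CZ15], and by alternating minimization with fresh samples [ZJD15]. But they need $\Omega(mn)$ measurements for RIP [CZ15, Lemma 2.1]. Tensor sketches [Pag13, AKK+20, BKW22] quickly embed a fixed set of products $uv^\top$. Their bounds become at least quadratic for the exponentially many points that RIP requires. The algebraic design of [FS12] recovers every rank-$k$ matrix from $O(kn)$ rank-one measurements, but gives no isometry.

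In this work, we construct RIP operators that are adapted to factors. Put

$$\theta=\log_6 4=0.7737\ldots,$$

and let $\tilde O$ hide a fixed power of $\log(2n)$. For $n\times n$ matrices, rank $k$ and RIP constant $\delta$, one of our operators factors through $\tilde O((kn^2/\delta^2)^\theta)$ rank-one measurements. Another has factored cost $\tilde O((kn/\delta)^{2\theta})$. To our knowledge, no bound $n^{2-\Omega(1)}$ was known for either quantity, even for fixed $k$ and $\delta$.

The algebraic ingredient is borrowed from fast matrix multiplication. It is the "simultaneous double product" construction of Cohn, Kleinberg, Szegedy and Umans [CKSU05], which is closely related to powers of a tensor of Strassen [Str87]. Our observation is that it yields RIP directly, without the loss incurred in converting it into a matrix product. Alman and Zhang [AZ23] replace matrix multiplication by other tensors in a similar spirit, for a different problem. Sketching an outer product by a convolution is due to Pagh [Pag13]. Our splitting of vectors into large and small coordinates follows Krahmer and Ward [KW11].

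Section 2 describes the operator and the recovery algorithm. Section 3 states and proves the guarantees, and Section 4 discusses what remains open.

## 2 The Sensing Operator and the Algorithm

We describe the operator for $m=n$. Rectangular matrices will be cut into squares.

**Definition 2.1.** *Split $x,y\in\mathbb R^{Jt}$ into blocks $x_j,y_j\in\mathbb R^t$. A $(J,t)$-shuffled product is a bilinear map*

$$x\star y=\sum_{j=1}^J\Pi_j(x_j\otimes y_j)\in\mathbb R^{t^2},$$

*where $\Pi_1,\dots,\Pi_J$ are permutation matrices. Its volume is $E=Jt^2$.*

If every $\Pi_j$ is the identity, this is the product of a $t\times J$ matrix with a $J\times t$ matrix. Our RIP proofs hold for all permutations, so we can choose ones that make the product cheap. Below, $\circ$ is the entrywise product and $H_N$ is the $\pm1$ Walsh–Hadamard matrix of order $N$.

**Lemma 2.2** (after [CKSU05])**.** *Let $\ell\ge2$ be even, $J=\binom{\ell}{\ell/2}$, $t=3^{\ell/2}$ and $N=4^\ell$. There is a $(J,t)$-shuffled product that is computed by placing the entries of $x$ and $y$ in otherwise zero vectors $\bar x,\bar y\in\mathbb R^N$ and reading $t^2$ fixed coordinates of*

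$$N^{-1}H_N(H_N\bar x\circ H_N\bar y). \tag{2}$$

*Proof.* Index $\mathbb R^N$ by words of length $\ell$ over the four-element group $\mathbb F_2^2$. Then (2) is the convolution $\bar x*\bar y$. The support of a word is the set of positions of its nonzero letters.

Index the blocks by the sets $I\subset[\ell]$ of size $\ell/2$. Place $x_I$ on the $t$ words with support exactly $I$, and $y_I$ on the $t$ words with support exactly $I^c$. If two words with supports of size $\ell/2$ sum to a word $c$ of full support, their supports are complementary. Hence

$$(\bar x*\bar y)(c)=\sum_I \bar x(c|_I)\,\bar y(c|_{I^c}),$$

where $c|_I$ is $c$ with the letters outside $I$ set to zero. For each $I$, the map $c\mapsto(c|_I,c|_{I^c})$ is a bijection from the $t^2$ words of full support to the coordinates of $x_I\otimes y_I$. ∎

Thus about $4^\ell$ operations produce volume about $6^\ell$. This is the source of $\theta$.

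Given a shuffled product and matrices $F,G\in\mathbb R^{Jt\times n}$, define a linear operator $\mathcal B$ by

$$\mathcal B(uv^\top)=E^{-1/2}\,(Fu)\star(Gv). \tag{3}$$

We use two distributions for $F$ and $G$.

* **Gaussian embeddings.** All entries are independent standard Gaussians.
* **Fast embeddings** (for $Jt\ge n$). Let $K$ be the least power of two with $K\ge2Jt$. Let $H'\in\mathbb R^{K\times n}$ consist of $n$ distinct, uniformly random columns of $H_K$. Given $H'$, form $F_1,\dots,F_J,G_1,\dots,G_J$ independently, each from $t$ distinct, uniformly random rows of $H'$. Stack the $F_j$ into $F_0$ and the $G_j$ into $G_0$. Set $F=\mathrm{diag}(\xi)F_0$ and $G=\mathrm{diag}(\xi')G_0$, where $\xi,\xi'$ are vectors of independent random signs.

The sensing operator is $\mathcal A=\Phi\mathcal B$, where $\Phi$ is a Johnson–Lindenstrauss matrix chosen in Section 3.4.

For recovery we use the algorithm of [Anon], with its SVD and least squares problems solved iteratively. Here orth returns an orthonormal basis of the column space.

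**Algorithm 1** Alternating minimization in factored form

```
Input b, A, k, T
U ← approximate top-k left singular vectors of A*(b),
     by O(log 2n) steps of randomly started orthogonal iteration
for i = 1, ..., T do
    U ← orth(U);  V ← 0
    repeat T times:  V ← V − [A*(A(UVᵀ) − b)]ᵀ U
    V ← orth(V);  U ← 0
    repeat T times:  U ← U − [A*(A(UVᵀ) − b)] V
end for
Return U, V
```

## 3 Theoretical Guarantees

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_*$ for the nuclear norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Definition 3.1** [RFP10]**.** *An operator $\mathcal A$ satisfies $k$-RIP with constant $\delta$ if $\big|\|\mathcal A(X)\|^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}X\le k$.*

In both theorems, $m\le n$, $k\ge1$ and $0<\delta\le1/2$. The operators are random, and RIP holds with probability at least $0.9$.

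**Theorem 3.2.** *There is an operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ with $d=O(kn/\delta^2)$ that satisfies $k$-RIP with constant $\delta$ and factors through*

$$O\!\left(\frac nm\left(\frac{km^2\log^2(2m)}{\delta^2}\right)^{\theta}\right)$$

*rank-one measurements.*

**Theorem 3.3.** *There is an operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ with $d=\tilde O(kn/\delta^2)$ that satisfies $k$-RIP with constant $\delta$ and has factored cost*

$$\tilde O\!\left(\frac nm\left(\frac{km}{\delta}\right)^{2\theta}\right).$$

For fixed $\delta$ and $m=n$, these bounds are polynomially smaller than $n^2$ when $k\le n^{0.58}$ and $k\le n^{0.29}$, respectively.

**Corollary 3.4.** *Fix $\kappa\ge1$ and an operator from Theorem 3.3 that satisfies $2k$-RIP with constant $\delta=1/(20\kappa\sqrt k)$. Let $M$ be any rank-$k$ matrix whose singular values satisfy $\sigma_1/\sigma_k\le\kappa$. Let $b=\mathcal A(M)+\nu$ with $\|\nu\|\le\sigma_k/20$, and let $0<\epsilon\le1/2$. With probability at least $0.99$ over its random start, Algorithm 1 with $T=\lceil C\log(1/\epsilon)\rceil$ returns $U,V$ such that*

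$$\|UV^\top-M\|_F\le\epsilon\|M\|_F+3\|\nu\|.$$

*It uses $\tilde O\big(k^{1+3\theta}\kappa^{2\theta}\,n\,m^{2\theta-1}\log^2(1/\epsilon)\big)$ arithmetic operations.*

The next statement shows that mixing the rank-one measurements is essential. It extends the obstruction in [CZ15] to arbitrary designs.

**Proposition 3.5.** *Suppose that (1) holds with unit vectors $p_z,q_z$, and that $\mathcal A$ satisfies $1$-RIP with constant $\delta<1$. Then*

$$\sum_z\|w_z\|\ge\frac{1-\delta}{\sqrt{1+\delta}}\,mn.$$

*If the $w_z$ are pairwise orthogonal, as when each coordinate of $\mathcal A$ is one weighted rank-one measurement, then $R\ge\frac{1-\delta}{1+\delta}mn$.*

The key idea behind the theorems is a comparison of two scales. For typical unit vectors $u,v$, the product $(Fu)\star(Gv)$ has norm about $\sqrt E$. An adversary choosing $u$ has only $n$ degrees of freedom, and so can plant in $Fu$ a chosen component of norm only about $\sqrt n$. The same holds for $Gv$. A shuffled product maps two such components to a vector of norm at most about $n$, which is negligible once $E\gg n^2$. We now make this precise.

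### 3.1 Tools

We use the following published facts. In (F1)–(F3), $\xi$ is a vector of independent standard Gaussians or of independent uniform signs.

* **(F1)** [RV13, Theorem 2.1] For a fixed matrix $W$, $\ \Pr\big(\big|\|W\xi\|-\|W\|_F\big|>s\|W\|\big)\le2e^{-cs^2}$.
* **(F2)** [BLM13, Chapters 5–6] If $f$ is convex and 1-Lipschitz, then $\Pr(f(\xi)>\mathbb Ef(\xi)+s)\le e^{-cs^2}$.
* **(F3)** [Tro15, Theorem 4.1.1] For fixed $d_1\times d_2$ matrices $B_a$, $\ \mathbb E\|\sum_a\xi_aB_a\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max(\|\sum B_aB_a^\top\|,\|\sum B_a^\top B_a\|)$.
* **(F4)** [Tro15, Theorem 5.1.1] Let $Y_1,\dots,Y_J$ be independent positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $B$. For $0<s<1$, $\ \Pr(\|J^{-1}\sum Y_j-I\|>s)\le2De^{-s^2J/(3B)}$.
* **(F5)** [FR13, Theorem 12.31] Sample $r\ge Cs\eta^{-2}\log^4K$ rows of $H_K$ independently and uniformly, and divide by $\sqrt r$. With probability at least $1-K^{-\log^3K}$, the result preserves the squared norms of all $s$-sparse vectors within a factor $1\pm\eta$.
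* **(F6)** [KW11, Theorem 3.1] Suppose a matrix preserves the squared norms of all $s$-sparse vectors within $1\pm\eta/4$, where $s\ge40\log(400p)$. After its columns are multiplied by random signs, it preserves the squared norms of $p$ given vectors within $1\pm\eta$ with probability at least $0.99$.

Let $S_r$ be the set of $n\times n$ matrices of rank at most $r$ and Frobenius norm one. For a quadratic form $Q$, write $Q(X,Y)$ for its symmetric bilinear form.

**Lemma 3.6.** *There is a set $\mathcal N_r$ of at most $e^{27rn}$ matrices, each of the form $(X+Y)/2$ with $X,Y\in S_r$, such that every quadratic form $Q$ satisfies*

$$\sup_{X,Y\in S_r}|Q(X,Y)|\le4\max_{Z\in\mathcal N_r}|Q(Z)|.$$

*Proof.* By [CP11, Lemma 3.1], $S_r$ has a $1/8$-net $\bar S\subset S_r$ of size at most $72^{(2n+1)r}$. Let $\mathcal N_r=\{(\bar X\pm\bar Y)/2:\bar X,\bar Y\in\bar S\}$, and call the supremum $\gamma$.

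If $\bar X$ is the net point nearest to $X$, then $X-\bar X$ is a sum of two matrices of rank at most $r$ and Frobenius norm at most $1/8$. So replacing one argument of $Q$ by its net point changes the value by at most $\gamma/4$. Hence $\gamma\le2\max|Q(\bar X,\bar Y)|$. Finally, $Q(\bar X,\bar Y)=Q(\frac{\bar X+\bar Y}2)-Q(\frac{\bar X-\bar Y}2)$. ∎

Fix any $(J,t)$-shuffled product with $J,t\le n$, and put $\lambda=\log(2n)$. Let $L(y)$ be the $t^2\times Jt$ matrix with $L(y)x=x\star y$. Its column for position $a$ of block $j$ is $\Pi_j(e_a\otimes y_j)$. In particular,

$$\|L(y)\|_F^2=t\|y\|^2. \tag{4}$$

**Lemma 3.7.** *(i) For every $y$, $\|L(y)\|\le\|y\|$.*

*(ii) If $\|y\|_\infty\le1$ and $\xi$ is a standard Gaussian or random sign vector, then $\|L(\xi\circ y)\|\le C\sqrt{n\lambda}$ except with probability $e^{-7n}$.*

*Proof.* Part (i) follows from $\|x\star y\|\le\sum_j\|x_j\|\|y_j\|\le\|x\|\|y\|$.

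For (ii), let $L_{ja}$ be $L$ evaluated at the basis vector for position $a$ of block $j$. Then $L_{ja}^\top L_{ja}$ is the projection onto block $j$, and $L_{ja}L_{ja}^\top=\Pi_j(I\otimes e_ae_a^\top)\Pi_j^\top$. Therefore

$$\sum_{j,a}L_{ja}^\top L_{ja}=tI,\qquad\sum_{j,a}L_{ja}L_{ja}^\top=JI.$$

Since $J,t\le n$, (F3) gives $\mathbb E\|L(\xi\circ y)\|\le C\sqrt{n\lambda}$. By (i), the convex function $\xi\mapsto\|L(\xi\circ y)\|$ is 1-Lipschitz. Apply (F2) with $s=C\sqrt n$. ∎

In the next two propositions, $C_0$ is a sufficiently large absolute constant. Their hypotheses imply $cC_0n^2\le E\le n^3$. So $n$ is larger than any constant we need, and $Jt=E/t\ge n$. We call an event *likely* if it has probability at least $0.99$, and we put

$$Q(X)=\|\mathcal B(X)\|^2-\|X\|_F^2.$$

### 3.2 Gaussian embeddings

**Proposition 3.8.** *Let $0<\delta<1$, $J,t\le n$ and $E\ge C_0kn^2\lambda/\delta^2$. With Gaussian embeddings, $\mathcal B$ satisfies $k$-RIP with constant $\delta$ with probability at least $0.95$.*

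*Proof.* Apply Lemma 3.7(ii) to $Gv$ for each $v$ in a $1/2$-net of the unit sphere of size at most $5^n$. As $v\mapsto L(Gv)$ is linear, it is likely that

$$\sup_{\|v\|=1}\|L(Gv)\|\le\beta:=C\sqrt{n\lambda}.$$

It is also likely that all singular values of $G$ are within $C\sqrt n$ of $\sqrt{Jt}$ [FR13, Theorem 9.26]. Fix a matrix $G$ with both properties.

Let $X\in\mathcal N_k$ have SVD $\sum_is_iu_iv_i^\top$. Then $\sqrt E\,\mathcal B(X)=Wg$, where

$$W=\big[\,s_1L(Gv_1)\ \ s_2L(Gv_2)\ \cdots\big]$$

and $g$ stacks the vectors $Fu_i$. The $u_i$ are orthonormal, so $g$ is standard Gaussian.

We have $\|W\|^2\le\beta^2\sum s_i^2\le\beta^2$. By (4), $\|W\|_F=\sqrt t\,\|GX^\top\|_F$, which is within $C\sqrt{tn}\le Cn$ of $\sqrt E\|X\|_F$. By (F1) with $s=C\sqrt{kn}$ and a union bound, it is likely that every $X\in\mathcal N_k$ satisfies

$$\big|\|\mathcal B(X)\|-\|X\|_F\big|\le\frac{C\beta\sqrt{kn}+Cn}{\sqrt E}\le\frac\delta{12}.$$

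Then $|Q|\le\delta/4$ on $\mathcal N_k$, and Lemma 3.6 finishes the proof. ∎

### 3.3 Fast embeddings

**Proposition 3.9.** *Let $0<\eta<1$, $J,t\le n$ and $E\ge C_0n^2\lambda^{11}/\eta^2$. With fast embeddings, with probability at least $0.95$,*

$$\big|\|\mathcal B(X)\|^2-\|X\|_F^2\big|\le\eta\|X\|_*^2\qquad\text{for all }X.$$

*In particular, $\mathcal B$ satisfies $k$-RIP with constant $k\eta$.*

*Proof.* We use five likely events, drawing $H'$ first, then $F_0$ and $G_0$, then $\xi'$, and finally $\xi$.

*Step 1: the embeddings spread every vector.* Sample $4n$ columns of $H_K$ independently. Since $K\ge2n$, at least $n$ are distinct except with probability $e^{-cn}$, and we may take $H'$ to consist of the first $n$ distinct ones. By (F5), the symmetry of $H_K$ and $K\le4n^2$, it is therefore likely that any $\lfloor cn/\lambda^4\rfloor$ distinct rows of $H'$ form a matrix of squared norm at most $6n$. Splitting into groups of this size gives

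$$\text{any $n$ distinct rows of $H'$ form a matrix of squared norm at most }Cn\lambda^4. \tag{5}$$

The number of times a given row of $H'$ is used in $F_0$ is binomial with mean $Jt/K\le1/2$, and likewise for $G_0$. So it is likely that no row is used more than $C\lambda$ times. Then any $n$ rows of $F_0$, or of $G_0$, form a matrix of squared norm at most $\mu n$, where $\mu=C\lambda^5$.

For a unit vector $u$, separate the $n$ coordinates of $F_0u$ that are largest in absolute value. This gives

$$F_0u=x'+x'',\qquad\|x'\|\le\sqrt{\mu n},\qquad\|x''\|_\infty\le\sqrt\mu. \tag{6}$$

The same holds for $G_0$. Put $\gamma=\mu n\sqrt{\lambda/E}$. By hypothesis, $\gamma\le C\eta/\sqrt{C_0}$.

*Step 2: the blocks together preserve all norms.* Given $H'$, the matrices

$$Y_j=t^{-2}(F_j^\top F_j)\otimes(G_j^\top G_j)$$

are independent. They have mean $I$ because $H'^\top H'=KI$. By (5) and $t\le n$, they satisfy $\|Y_j\|\le(\mu n/t)^2$ for every choice of the blocks. By (F4), it is likely that

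$$\Big|E^{-1}\sum_j\|F_jXG_j^\top\|_F^2-\|X\|_F^2\Big|\le C\gamma\|X\|_F^2\qquad\text{for all }X. \tag{7}$$

*Step 3: the signs $\xi'$.* For a fixed unit vector $v$, write $G_0v=y'+y''$ as in (6). Apply Lemma 3.7(i) to $\xi'\circ y'$, and Lemma 3.7(ii) to $\xi'\circ y''/\sqrt\mu$. A union bound over a $1/2$-net shows that it is likely that

$$\sup_{\|v\|=1}\|L(Gv)\|\le\beta:=C\sqrt{\mu n\lambda}.$$

*Step 4: the signs $\xi$.* Let $X=\frac12(u_1v_1^\top+u_2v_2^\top)\in\mathcal N_1$, with unit vectors $u_i,v_i$. Then $\sqrt E\,\mathcal B(X)=W\xi$, where

$$W=\tfrac12\sum_{i=1}^2L(Gv_i)\,\mathrm{diag}(F_0u_i).$$

Let $f^\top$ be row $a$ of $F_j$. The corresponding column of $W$ is $\Pi_j\big(e_a\otimes(\xi'_j\circ G_jX^\top f)\big)$, which has norm $\|G_jX^\top f\|$. Hence

$$\|W\|_F^2=\sum_j\|F_jXG_j^\top\|_F^2. \tag{8}$$

Split each $F_0u_i$ as in (6), and write $W=W'+W''$ accordingly. For every sign vector $\xi$,

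$$\|W'\xi\|\le\beta\sqrt{\mu n},\qquad\|W'\|_F\le\beta\sqrt{\mu n},\qquad\|W''\|\le\beta\sqrt\mu.$$

Apply (F1) to $W''$ with $s=C\sqrt n$, and take a union bound. It is likely that every $X\in\mathcal N_1$ satisfies

$$\big|\|W\xi\|-\|W\|_F\big|\le C\beta\sqrt{\mu n}\le C\gamma\sqrt E.$$

Together with (7) and (8), this gives $|Q|\le C\gamma\le\eta/4$ on $\mathcal N_1$.

By Lemma 3.6, $|Q(X,Y)|\le\eta$ for all $X,Y\in S_1$. Expanding an arbitrary $X$ in its SVD gives $|Q(X)|\le\eta\|X\|_*^2$. For rank at most $k$, we have $\|X\|_*^2\le k\|X\|_F^2$. ∎

### 3.4 Proofs of Theorems 3.2 and 3.3

*Reduction to squares.* Pad $X$ with zero columns and cut it into $\lceil n/m\rceil$ blocks of size $m\times m$. Apply the same operator to each block and concatenate the outputs. Each block has rank at most $\operatorname{rank}X$, and squared norms add, so RIP is preserved. The quantities $d,R,\tau$ are multiplied by $O(n/m)$. We may thus assume $m=n$.

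*Choice of $\ell$.* We first construct $\mathcal B$ satisfying $2k$-RIP with constant $\delta/12$. By Propositions 3.8 and 3.9, the required volume is

$$E^*=Ckn^2\lambda/\delta^2\quad\text{(Gaussian)},\qquad E^*=Ck^2n^2\lambda^{11}/\delta^2\quad\text{(fast)}.$$

Let $\ell\ge2$ be the least even integer with $6^\ell\ge E^*\log_2(2n)$. Then

$$N=4^\ell\le\big(36E^*\log_2(2n)\big)^\theta. \tag{9}$$

If $2^\ell>n$, let $\mathcal B$ list all $n^2<N$ entries of the matrix. This is an isometry with tensor rank $n^2$ and factored cost $O(n^2)$.

Otherwise use the product of Lemma 2.2. It has $J,t\le2^\ell\le n$ and $E\ge6^\ell/(\ell+1)\ge E^*$, so the propositions apply. By (2) and (3), there are matrices $P_1,P_2,P_3$, each with $N$ rows, such that

$$\mathcal B(uv^\top)=P_3^\top(P_1u\circ P_2v).$$

Their rows give a factorization (1) with $R=N$. Moreover,

$$\mathcal B^*(w)v=P_1^\top(P_2v\circ P_3w),\qquad\mathcal B^*(w)^\top u=P_2^\top(P_1u\circ P_3w).$$

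With fast embeddings, each $P_i$ is a product of a constant number of Hadamard, diagonal and coordinate-copying matrices of order $O(N)$. Since $N\le n^2$, the factored cost is $O(N\lambda)$.

*Compression.* Choose $\Phi$ to preserve the squared norms of the at most $e^{27kn}$ vectors $\mathcal B(X)$, $X\in\mathcal N_k$, within $1\pm\delta/12$. Matrices in $\mathcal N_k$ have rank at most $2k$ and Frobenius norm at most one. So on $\mathcal N_k$,

$$\big|\|\Phi\mathcal B(X)\|^2-\|X\|_F^2\big|\le(1+\delta/12)^2-1\le\delta/4.$$

By Lemma 3.6, $\mathcal A=\Phi\mathcal B$ satisfies $k$-RIP with constant $\delta$.

For Theorem 3.2, a normalized Gaussian $\Phi$ with $Ckn/\delta^2$ rows works with probability $0.99$, by (F1). It changes only the vectors $w_z$ in (1).

For Theorem 3.3, pad the output of $\mathcal B$ to a power of two and use (F5) and (F6). This gives $\Phi$ with $O(kn\lambda^4/\delta^2)$ rows; if that exceeds the padded dimension, take $\Phi=I$. Both $\Phi$ and $\Phi^\top$ can be applied in $O(N\lambda)$ operations.

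In both cases (9) gives the stated bound. ∎

**Remark.** The same proof applies to ordinary matrix multiplication, with $J=t$. It shows that $\theta$ can be replaced by any number greater than $\omega/3$, where $\omega$ is the exponent of real matrix multiplication. This helps only if $\omega<3\theta\approx2.321$. For comparison, [ADV+25] proves $\omega<2.372$.

### 3.5 Proof of Corollary 3.4

The argument follows the perturbed orthogonal iteration viewpoint of [Anon, JNS13]. We include it to account for the inexact solves. Write $M=U^*\Sigma V^{*\top}$ for the SVD, and note that $\delta\le1/20$ and $\delta\|M\|_F\le\sigma_k/20$.

The matrices whose columns lie in a fixed space of dimension at most $2k$ form a linear space on which RIP holds. For $D,D'$ in such a space,

$$|\langle D',D-\mathcal A^*\mathcal A(D)\rangle|\le\delta\|D\|_F\|D'\|_F. \tag{10}$$

*Initialization.* Let $Y=\mathcal A^*(b)$. Taking $D=M$ and $D'$ of rank one gives

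$$\|Y-M\|\le\delta\|M\|_F+\sqrt{1+\delta}\,\|\nu\|\le0.11\,\sigma_k.$$

By [MM15, Theorem 1], $O(\log 2n)$ steps of randomized orthogonal iteration return, with probability $0.99$, an orthonormal $U$ with $\|(I-UU^\top)Y\|\le2\sigma_{k+1}(Y)$. Since $\sigma_{k+1}(Y)\le\|Y-M\|$, we obtain

$$\|(I-UU^\top)M\|\le\sigma_k/2. \tag{11}$$

*One half-step.* Suppose $U$ is orthonormal and satisfies (11). Then $\sigma_{\min}(U^\top U^*)\ge\sqrt3/2$. Put $V^\circ=M^\top U$ and $\rho=\|(I-UU^\top)M\|_F$. With $D=UV^\top-M$, an inner update $V\mapsto V_+$ satisfies

$$V_+-V^\circ=\big(D-\mathcal A^*\mathcal A(D)+\mathcal A^*(\nu)\big)^\top U.$$

By (10),

$$\|V_+-V^\circ\|_F\le\delta\big(\rho+\|V-V^\circ\|_F\big)+\sqrt{1+\delta}\,\|\nu\|.$$

After $T$ updates from $V=0$, the error $\Delta=\|V-V^\circ\|_F$ therefore obeys

$$\Delta\le\delta^T\|M\|_F+1.1(\delta\rho+\|\nu\|)\le0.16\,\sigma_k. \tag{12}$$

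Since $\sigma_{\min}(V^\circ)\ge\sqrt3\,\sigma_k/2$, the matrix $V$ has full rank. Also $M=U^*(U^\top U^*)^{-1}V^{\circ\top}$, so $M$ is within Frobenius distance $1.2\Delta$ of a matrix whose rows lie in the span of $V$. The next half-step thus starts with $\rho\le1.2\Delta\le\sigma_k/2$, and the transpose of (11) holds.

*Iteration.* Let $\Delta_j$ be the error in half-step $j$. By (12), $\Delta_1\le\|M\|_F$ and

$$\Delta_{j+1}\le0.07\Delta_j+20^{-T}\|M\|_F+1.1\|\nu\|.$$

The final error is at most $1.2\Delta_{2T-1}+\Delta_{2T}\le C\,20^{-T}\|M\|_F+3\|\nu\|$.

Each inner update, and each step of orthogonal iteration, costs $O(k\tau+nk^2)$ operations. There are $O(T^2+\log2n)$ of them. Substituting $\tau$ from Theorem 3.3 completes the proof. ∎

### 3.6 Proof of Proposition 3.5

Expanding one copy of $\mathcal A(e_ie_j^\top)$ by (1) gives

$$(1-\delta)mn\le\sum_{i,j}\|\mathcal A(e_ie_j^\top)\|^2=\sum_z\langle w_z,\mathcal A(p_zq_z^\top)\rangle\le\sqrt{1+\delta}\sum_z\|w_z\|.$$

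The vector $w_z$ occurs in $\mathcal A(p_zq_z^\top)$ with coefficient one. If the $w_z$ are orthogonal, it follows that $\|w_z\|\le\|\mathcal A(p_zq_z^\top)\|\le\sqrt{1+\delta}$. This gives the bound on $R$. ∎

## 4 Conclusion

RIP does not force an algorithm to pay for every entry of the matrix. For bounded rank and condition number, alternating minimization can keep its RIP guarantee for all targets and still run in time polynomially smaller than $n^2$.

The bounds are asymptotic, and we have not optimized their logarithmic factors. The stability in Corollary 3.4 concerns noise in $b$. Noise added to the rank-one measurements before mixing is multiplied by the vectors $w_z$, whose average norm is $\Omega(mn/R)$ in any construction, by Proposition 3.5.

The main open question is the true exponent for fixed $k$ and $\delta$, which lies between $1$ and $\log_616<1.548$. A shuffled product has tensor rank at least $\max(Jt,t^2)\ge E^{2/3}$, so going below $n^{4/3}$ would require a different construction.
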